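# Domain Adaptation for a Minority Subgroup Too Small to Fit Its Nuisance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust domain adaptation for a minority subgroup fits a density ratio model and an outcome model on the minority, and borrows only the regression coefficients of the majority. We ask what can be done when the minority is too small to fit either model. Both working models are dense with $d$ features, one of them may be wrong, and the covariate laws are unknown. Suppose that the subgroups are at distance $\rho$ and that their target coefficients differ in $t$ of $q$ entries. With $n_0$ minority observations and $d\ge n_0^{1+c}$, the minimax error, apart from the error of the majority model, is of order

$$
\max_{j\ge1}\ \min\Big\{\rho^{j},\ \big(t\log q\cdot d^{\,j-1}/n_0^{\,j}\big)^{1/2}\Big\}.
$$

As the minority grows, the error descends a staircase through $\rho,\rho^2,\rho^3,\dots$. A polynomial-time estimator attains this rate without knowing $\rho$. With no bound on $\rho$ and with $t\log q\le n_0^{1-c}$, consistent estimation is possible exactly when $n_0\ge d^{1-o(1)}$. Finally, protection against negative transfer carries an unavoidable polynomial price in this regime.

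**Keywords:** covariate shift; sampling disparity; double robustness; higher-order bias correction; minimax rate; negative transfer.

## 1 Introduction

### 1.1 Background

Zhou, Li, Wang, Cai and Liu (2026) study a labeled source cohort and an unlabeled target cohort, each divided into a majority and a minority. Their method, AIMS, estimates a sparse regression model for the target minority. It corrects the covariate shift within each subgroup using two nuisance models, only one of which must be correct. It then shrinks the minority coefficients toward those of the majority, with a safeguard against negative transfer.

The majority contributes nothing to the minority's nuisance models. Their Assumption S.2 therefore requires these models to be very sparse, and with $d$ active nuisance coefficients it needs $n_0\gg d^2\log q$. Yet their two applications have 77 and 78 labeled minority observations against 338 and 300 features. In one of them the features are principal components, for which sparsity is hard to justify. Moreover, the nuisance coefficients of the two subgroups in their simulations are nearly equal.

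This suggests a question: *how much can a large majority do for a minority that cannot estimate either of its own nuisance models?* One can insert the majority's nuisance estimates into the minority's doubly robust equation and correct the first-order error. That leaves a bias quadratic in the heterogeneity. It is not clear that anything more is possible with fewer observations than nuisance parameters.

### 1.2 Related literature

Under sparsity, calibration gives root-$n$ estimation when one nuisance model is wrong (Tan, 2020; Smucler et al., 2019). Liu, Wang and Wang (2023) allow the wrong model to be arbitrary, but the correct one must be sparse. Transfer methods based on sparse contrasts (Li et al., 2022) use target labels.

Without sparsity, Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) treat $d\asymp n$, mainly for Gaussian covariates with known covariance. Kong and Valiant (2018) estimate the explained variance of a linear model from fewer than $d$ observations with unknown covariance, and treat logistic regression under Gaussian designs. Verzelen and Gassiat (2018) show that the explained variance cannot be estimated consistently with unknown covariance once $d\ge n^{1+c}$. These last two papers are the closest precedents for our Theorem 3.

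Our estimator belongs to the family of higher-order influence function methods (Robins et al., 2008), in which the variance factor $d^{j-1}/n^j$ is familiar. Taylor expansion with sample splitting is used for smooth functionals by Koltchinskii and Li (2023). Rooted trees are a classical way to index derivatives of implicit maps, and Bonhomme et al. (2026) use them for higher-order orthogonal moments. Our lower bound adapts the device of hiding a direction behind vanishing Hermite coefficients (Diakonikolas et al., 2017).

### 1.3 Our contribution

**Methodological contributions.** We approximate the solution of the doubly robust equations by a polynomial in the data law and expand it around the majority. Each term is a rooted tree that can be estimated without bias in any dimension. Only the vertices that carry minority data inflate the variance.

**Theoretical contributions.** To our knowledge, the following results are new.

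1. We find the minimax rate, with matching bounds at every order of the expansion and no logarithmic gap (Theorems 1 and 2).
2. We characterize when consistent estimation is possible with no similarity assumption beyond a sparse contrast (Theorem 3). This covers nonlinear links, one misspecified model and arbitrary unknown well-conditioned sub-Gaussian designs.
3. We show that no estimator adapts to both the sparsity of the contrast and the heterogeneity (Theorem 4), although knowing either one suffices.

## 2 Formulation of the Problem

Let $r=1$ denote the majority and $r=0$ the minority. The nuisance features are $\Phi=\phi(Z)\in\mathbb R^d$. Their first $q$ coordinates are the risk factors $X$, with $X_1=1$. The link $g$ is the identity or the logistic function. The target coefficient $\bar\beta^{[r]}$ solves

$$
\mathbb E^{[r]}_{\mathcal T}\big[X\{Y-g(X^\top\beta)\}\big]=0,
$$

and the contrast is $\bar\delta=\bar\beta^{[0]}-\bar\beta^{[1]}$.

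In subgroup $r$ we observe $n_r$ labeled source observations and $n_r$ unlabeled target observations, all independent. We pair them as $D=(Y,\Phi_{\mathcal S},\Phi_{\mathcal T})$ and write $P_r$ for the law of $D$. For $\theta=(\alpha,\gamma,\beta)\in\mathbb R^{2d+q}$, stack the three estimating functions of AIMS:

$$
\psi(D;\theta)=\begin{pmatrix}
\Phi_{\mathcal S}\,e^{\Phi_{\mathcal S}^\top\alpha}-\Phi_{\mathcal T}\\[2pt]
\Phi_{\mathcal S}\{g(\Phi_{\mathcal S}^\top\gamma)-Y\}\\[2pt]
X_{\mathcal S}\,e^{\Phi_{\mathcal S}^\top\alpha}\{g(\Phi_{\mathcal S}^\top\gamma)-Y\}+X_{\mathcal T}\{g(X_{\mathcal T}^\top\beta)-g(\Phi_{\mathcal T}^\top\gamma)\}
\end{pmatrix}.
$$

We write $\mu f=\int f\,d\mu$, and $\psi^{(k)}$ for the $k$th derivative in $\theta$. Unmarked norms are Euclidean. For a multilinear map, the norm is the supremum over unit arguments. Fix a constant $L\ge10$.

**Assumption 1.** Within each subgroup, the two cohorts share the law of $Y$ given $Z$. The equation $P_r\psi(\theta)=0$ has a solution $\bar\theta^{[r]}$ with $\|\bar\theta^{[r]}\|\le L$. Either the target-to-source density ratio is $\exp(\Phi^\top\bar\alpha^{[r]})$, or $\mathbb E^{[r]}(Y\mid Z)=g(\Phi^\top\bar\gamma^{[r]})$.

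By the usual double robustness identity, the last block of $\bar\theta^{[r]}$ is then $\bar\beta^{[r]}$.

**Assumption 2.** We have $|Y|\le L$. In each of the four cells, every unit vector $u$ satisfies $\mathbb E\exp\{(u^\top\Phi)^2/L^2\}\le2$ and $\mathbb E(u^\top\Phi)^2\ge1/L$.

We measure heterogeneity through three-dimensional projections. Let $\varrho$ be the supremum of

$$
\big|(\mathbb E^{[0]}-\mathbb E^{[1]})\{Y^y f(M^\top\Phi)\}\big|
$$

over the following choices:

- the source cohort with $y\in\{0,1\}$, or the target cohort with $y=0$;
- $d\times3$ matrices $M$ whose columns have norm at most $L$;
- functions $f\in C^1(\mathbb R^3)$ with $|f(x)|+\|\nabla f(x)\|\le e^{2\|x\|}$.

By Cauchy–Schwarz, $\varrho$ is at most a constant times the larger Hellinger distance between corresponding cells. It can be far smaller: the covariate laws $N(0,I)$ and $N(0,(1+\rho)I)$ are at distance $O(\rho)$ in every dimension.

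Let $\mathcal P(s,t,\rho)$ be the set of pairs $(P_0,P_1)$ that satisfy Assumptions 1 and 2 and

$$
\|\bar\beta^{[1]}\|_0\le s,\qquad \|\bar\delta\|_0\le t,\qquad \varrho\le\rho .
$$

No sparsity is imposed on a nuisance coefficient or a precision matrix. The choice $\rho=\infty$ removes the similarity condition.

**Assumption 3.** We have $n_0,q\to\infty$, $q\le n_0^L$, $n_1\ge n_0\vee d^{1+1/L}$ and $1\le s,t\le q^{1-1/L}$.

Thus the majority can fit its nuisance models, while the minority may have $n_0\ll d$. Put $N=d\vee n_0$ and

$$
\lambda_j=\sqrt{\frac{\log q}{n_0}}\Big(\frac N{n_0}\Big)^{(j-1)/2},\qquad v_j=\sqrt t\,\lambda_j\quad(j\ge1),\qquad v_0=0 .
$$

## 3 Method

The method has three stages. The majority supplies a starting point and a Jacobian. We then estimate the first $J$ terms of an expansion from the majority to the minority. Finally, we threshold the estimated contrast and select the order.

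### 3.1 Expansion around the majority

Let $A_0$ be the fixed diagonal step-size matrix of Lemma S.1, which depends only on $L$. Let $\Pi$ be the projection onto the ball of radius $L$.

> **Algorithm 1: Majority pilot**
>
> 1. Split half of the majority sample into $l_1+1$ equal blocks, where $l_1=\lceil\log^2n_1\rceil$. Call their empirical measures $\widehat Q_1,\dots,\widehat Q_{l_1+1}$.
> 2. Set $\theta_0=0$ and $\theta_l=\Pi\{\theta_{l-1}-A_0\widehat Q_l\psi(\theta_{l-1})\}$ for $1\le l\le l_1$.
>
> **Output:** $\tilde\theta=\theta_{l_1}$, and the pseudo-inverse $A$ of $\widehat Q_{l_1+1}\psi^{(1)}(\tilde\theta)$.

Fix an order $J\ge1$ and put $K=J+\lceil2L\rceil+1$. For a signed measure $\mu$, define the $k$-linear map $T_k(\mu)=A\,\mu\psi^{(k)}(\tilde\theta)$. Starting from $\Delta_0(\mu)=0$, iterate

$$
\Delta_{l+1}(\mu)=\Delta_l(\mu)-\sum_{k=0}^K\frac1{k!}\,T_k(\mu)[\Delta_l(\mu),\dots,\Delta_l(\mu)]. \tag{1}
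$$

This is Newton's method with a frozen Jacobian, applied to a Taylor polynomial of $\mu\psi$. Each iterate is a polynomial in $\mu$.

To describe that polynomial, take a rooted tree with a measure $\mu_w$ at each vertex $w$. If $w$ has children $w_1,\dots,w_k$, set

$$
U_w=T_k(\mu_w)[U_{w_1},\dots,U_{w_k}],
$$

so that a leaf has $U_w=T_0(\mu_w)$. The *value* of the tree is $U_w$ at the root. By induction in (1), $\Delta_K(\mu)$ is a finite linear combination of tree values with $\mu$ at every vertex. The trees and their coefficients depend only on $K$. Let $B$ be the largest number of vertices, and write

$$
\Delta_K\{P_1+\tau(P_0-P_1)\}=\sum_{j=0}^Bc_j\tau^j. \tag{2}
$$

The coefficient $c_j$ combines trees that have $P_0-P_1$ at exactly $j$ vertices and $P_1$ at the others.

To estimate it, split the minority sample and the unused majority sample into $B$ equal blocks each. Number the vertices of every tree, and at vertex $w$ replace $P_r$ by the empirical measure of block $w$ of subgroup $r$. Call the result $\widehat c_j$. Given the pilot, it is unbiased for $c_j$. Tree values are computed from the leaves upward, so for fixed $J$ the whole procedure takes $O(n_1d^2)$ operations.

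### 3.2 Adaptive knowledge transfer

Let $\operatorname{Thre}(x,\tau)$ set to zero the entries of $x$ whose magnitude is below $\tau$. A subscript $\beta$ denotes the last $q$ coordinates. The constants $C_\tau$ and then $C_0$ are taken large enough in terms of $L$ and $J$.

> **Algorithm 2: Thresholding and choice of order**
>
> 1. Set $\widehat\beta^{[1]}_{\rm Deb}=(\tilde\theta+\widehat c_0)_\beta$ and $\widehat\beta^{[1]}=\operatorname{Thre}\big(\widehat\beta^{[1]}_{\rm Deb},C_\tau\sqrt{\log q/n_1}\big)$.
> 2. Set $\widehat\delta_0=0$. For $1\le j\le J$, set $\widehat\delta_{{\rm Deb},j}=\sum_{i=1}^j(\widehat c_i)_\beta$ and $\widehat\delta_j=\operatorname{Thre}(\widehat\delta_{{\rm Deb},j},C_\tau\lambda_j)$.
> 3. Let $\widehat\jmath$ be the least $j\in\{0,\dots,J\}$ such that $\|\widehat\delta_j-\widehat\delta_i\|\le4C_0v_i$ for all $j<i\le J$.
>
> **Output:** $\widehat\beta^{[0]}=\widehat\beta^{[1]}+\widehat\delta_{\widehat\jmath}$.

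Thresholding the contrast follows Zhou et al. (2026), and Step 3 is the rule of Lepski (1991). The algorithm uses $t$ but neither $s$ nor $\rho$.

## 4 Theoretical Justification

Assumption 3 holds throughout. Constants $c,C$ depend only on $L$ and on the fixed orders involved. Statements holding "with probability tending to one" are uniform over the class.

**Lemma 1.** *Let $\rho\le1$. On $\mathcal P(s,t,\rho)$, with probability tending to one,*

$$
\widehat\beta^{[1]}_{\rm Deb}=\bar\beta^{[1]}+e+z,\qquad \|e\|\le Cn_1^{-1/2},\qquad \|z\|_\infty\le C\sqrt{\log q/n_1},
$$

*and for every $1\le j\le J$,*

$$
\widehat\delta_{{\rm Deb},j}=\bar\delta+e_j+z_j,\qquad \|e_j\|\le C(\rho^{j+1}+n_1^{-1/2}),\qquad \|z_j\|_\infty\le C\lambda_j .
$$

Each additional order multiplies the bias by $\rho$ and the noise by $\sqrt{N/n_0}$. The bias is bounded in Euclidean norm, so it does not accumulate over coordinates.

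**Theorem 1.** *Let $\rho\le1$. On $\mathcal P(s,t,\rho)$, with probability tending to one,*

$$
\|\widehat\beta^{[0]}-\bar\beta^{[0]}\|\le C\Big\{\sqrt{\frac{s\log q}{n_1}}+\min_{0\le j\le J}(\rho^{j+1}+v_j)\Big\}.
$$

The next result shows that the trade-off at each order is a property of the problem.

**Theorem 2.** *Fix $j\ge1$ and let $0<\rho\le1$. For large $n_0$ and $q$,*

$$
\inf_{\widehat\beta}\ \sup_{\mathcal P(s,t,\rho)}\mathbb P\Big[\|\widehat\beta-\bar\beta^{[0]}\|\ge c\Big\{\sqrt{\frac{s\log q}{n_1}}+(\rho^j\wedge v_j)\Big\}\Big]\ge\frac12 .
$$

**Corollary 1.** *Let $0<\rho\le1$, and suppose that $d\ge n_0^{1+c}$ or $\rho\le n_0^{-c}$ for a fixed $c>0$. The minimax rate over $\mathcal P(s,t,\rho)$ is*

$$
\sqrt{\frac{s\log q}{n_1}}+\max_{j\ge1}(\rho^j\wedge v_j).
$$

*Algorithm 2 attains it with a fixed $J$ depending only on $c$.*

**Remark 1.** For $n_0\le d$, the error drops below $\rho^j$ only after $n_0$ passes

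$$
\rho^{-2}(t\log q)^{1/j}d^{\,1-1/j}.
$$

Take $\rho=d^{-1/10}$ and $t\log q=d^{o(1)}$, and let the majority error be negligible. Up to factors $d^{o(1)}$, the plateaus are as follows.

| Minority size $n_0$ | Minimax error |
|---|---|
| at most $d^{1/5}$ | $\rho$ |
| $d^{2/5}$ to $d^{7/10}$ | $\rho^2$ |
| $d^{4/5}$ to $d^{13/15}$ | $\rho^3$ |
| $d^{14/15}$ to $d^{19/20}$ | $\rho^4$ |
| $d$ | $\rho^5=n_0^{-1/2}$ |

Along a plateau, polynomially more minority data do not improve the rate.

**Remark 2.** If $d=O(n_0)$ and $\rho\le n_0^{-c}$, the second term of the rate is $\rho\wedge\sqrt{t\log q/n_0}$. This is the familiar rate of transfer learning with target labels. It holds for any fixed ratio $d/n_0$, however small $c$ is.

We now remove the similarity condition. The subgroups are then linked only by the sparse contrast, as in Zhou et al. (2026).

**Theorem 3.** *For every $\varepsilon>0$ there are an integer $j=j(\varepsilon,L)$ and a polynomial-time estimator such that, on $\mathcal P(s,t,\infty)$, with probability tending to one,*

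$$
\|\widehat\beta-\bar\beta^{[0]}\|\le\varepsilon+C_\varepsilon\big(v_j+\sqrt{s\log q/n_1}\big).
$$

*A uniformly consistent estimator on $\mathcal P(s,t,\infty)$ exists if and only if $v_j\to0$ for every fixed $j$. If $t\log q\le n_0^{1-c}$, this condition is equivalent to $\limsup\log d/\log n_0\le1$.*

For example, $n_0=d/(\log d)^{100}$ suffices when $t\log q\le n_0^{1-c}$, whereas $n_0=d^{0.99}$ does not.

Finally, we ask whether one estimator can be accurate both when the majority model is exactly right and when it is slightly wrong.

**Theorem 4.** *Let $d\le n_0^2$ and $\epsilon_n=\sqrt d/n_0$. For large $n_0$ and $q$,*

$$
\inf_{\widehat\beta}\ \sup_{\mathcal P(1,0,1)\,\cup\,\mathcal P(1,1,\epsilon_n)}\mathbb P\big(\|\widehat\beta-\bar\beta^{[0]}\|\ge c\,\epsilon_n\big)\ge\frac13 .
$$

**Remark 3.** Take $d=n_0^{3/2}$. On the first class, $\widehat\beta^{[1]}$ has error $O_p(\sqrt{\log q/n_1})$. On the second, Theorem 1 gives $O_p(\sqrt{\log q/n_0})$. Yet every estimator has error of order at least $n_0^{-1/4}$ somewhere on the union. No selection or aggregation step can remove this detection error.

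**Remark 4.** Knowing $\rho$ can replace knowing $t$, if computation is ignored. Choose the sparsest $\delta$ with $\|\delta\|\le C\rho$ for which every $\widehat\delta_{{\rm Deb},j}-\delta$ decomposes as in Lemma 1. The true contrast is feasible by Lemmas 1 and S.1, so $\delta-\bar\delta$ is $2t$-sparse. Subtracting the two decompositions gives $\|\delta-\bar\delta\|\le C\min_{j\le J}(\rho^{j+1}+v_j)$.

## 5 Discussion

A minority need not estimate its nuisance models in order to correct for them. A similar majority lets it cancel their effect to an order determined by the size of $n_0$ relative to $d$.

The results have limits. The constants grow quickly with $J$, and we have not run numerical experiments. The majority must be larger than $d$, which is not comfortably true of the labeled samples in the two motivating applications. When $d\le n_0^{1+o(1)}$ and $\rho=n_0^{-o(1)}$, we settle consistency but not the exact rate. The lower bounds use a correct density ratio model and a misspecified outcome model. Whether the same staircase appears when both models are correct remains open.

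---

# Technical supplementary material

## S.1 Theoretical Justification

### S.1.1 Technical Lemmas

We use two published inequalities.

**(F1)** (Einmahl and Li, 2008, Theorem 3.1.) Let $\xi_1,\dots,\xi_n$ be i.i.d. centered Euclidean vectors, let $\Sigma_n=\sum_i\xi_i$, and let $\sigma^2=\sup_{\|u\|=1}\mathbb E(u^\top\xi_1)^2$. For $l>2$ and $x>0$,

$$
\mathbb P(\|\Sigma_n\|\ge2\mathbb E\|\Sigma_n\|+x)\le e^{-x^2/(3n\sigma^2)}+C_l\,n\,\mathbb E\|\xi_1\|^l/x^l .
$$

**(F2)** (Tropp, 2016, Theorem I.) Let $S_i$ be independent centered $m\times m$ random matrices, and let $v=\|\sum_i\mathbb ES_iS_i^\top\|\vee\|\sum_i\mathbb ES_i^\top S_i\|$. Then

$$
\mathbb E\Big\|\sum_iS_i\Big\|\le C\sqrt{v\log(2m)}+C\log(2m)\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.
$$

**Lemma S.1.** *Under Assumptions 1 and 2, the following hold for $r\in\{0,1\}$.*

*(a) For $k\ge0$, $l\ge1$, $\|\theta\|\le3L$ and unit vectors $u_0,\dots,u_k$,*

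$$
P_r\big|u_0^\top\psi^{(k)}(\theta)[u_1,\dots,u_k]\big|^l\le C_{k,l}.
$$

*(b) For $\|\theta\|\le L$, we have $\|(P_0-P_1)\psi^{(k)}(\theta)\|\le C_k\varrho$.*

*(c) There are a diagonal matrix $A_0$ with entries in $(0,1]$ and a number $\nu<1$, depending only on $L$, such that $\|I-A_0P_r\psi^{(1)}(\theta)\|\le\nu$ whenever $\|\theta\|\le3L$.*

*(d) On the same ball, $\|\{P_r\psi^{(1)}(\theta)\}^{-1}\|\le C$. Moreover, $\|\bar\theta^{[0]}-\bar\theta^{[1]}\|\le C\varrho$.*

*Proof.* The quantity inside the absolute value in (a) is a bounded sum of terms

$$
Y^yF(a_1^\top\Phi,a_2^\top\Phi)\prod_{i=0}^k(b_i^\top\Phi),
$$

each involving a single cohort. Here $\|b_i\|\le1$ and $\|a_i\|\le\|\theta\|$. The function $F$ is, up to sign, a product of at most one exponential and at most one derivative of $g$ of order zero or more. Hölder's inequality and Assumption 2 give (a).

By polarization, the product over $i$ is a bounded linear combination of powers $(b^\top\Phi)^{k+1}$ with $\|b\|=1$. The function $F(x_1,x_2)x_3^{k+1}$ is a constant multiple of a test function in the definition of $\varrho$. This gives (b).

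For (c), the matrix $H=P_r\psi^{(1)}(\theta)$ has norm at most some $C_1\ge1$. It is block lower triangular, and its $(2,1)$ block is zero. Its diagonal blocks are

$$
\mathbb E_{\mathcal S}\,e^{\Phi^\top\alpha}\Phi\Phi^\top,\qquad \mathbb E_{\mathcal S}\,\dot g(\Phi^\top\gamma)\Phi\Phi^\top,\qquad \mathbb E_{\mathcal T}\,\dot g(X^\top\beta)XX^\top .
$$

For a large constant $R$, Cauchy–Schwarz gives $\mathbb E[(u^\top\Phi)^21\{|a^\top\Phi|>R\}]\le1/(2L)$ whenever $\|u\|=1$ and $\|a\|\le3L$. Hence every diagonal block is at least $c_1I$ for some $c_1\in(0,1)$.

Put $\epsilon=c_1^2/C_1^2$ and $\Lambda=\operatorname{diag}(I,I,\epsilon I)$. Write $u=(u',u'')$, where $u''$ is the last block. Then

$$
u^\top\Lambda Hu\ge c_1\|u'\|^2+\epsilon c_1\|u''\|^2-\epsilon C_1\|u'\|\|u''\|\ge c_2\|u\|^2,\qquad c_2=\epsilon c_1/2 .
$$

With $A_0=(c_2/C_1^2)\Lambda$ we obtain $\|I-A_0H\|^2\le1-c_2^2/C_1^2$, which proves (c).

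The Neumann series now bounds $H^{-1}$. By (c), the map $\theta\mapsto\theta-A_0P_0\psi(\theta)$ is $\nu$-Lipschitz on the ball, and it fixes $\bar\theta^{[0]}$. Therefore

$$
(1-\nu)\|\bar\theta^{[1]}-\bar\theta^{[0]}\|\le\|P_0\psi(\bar\theta^{[1]})\|=\|(P_0-P_1)\psi(\bar\theta^{[1]})\|\le C\varrho .\qquad\blacksquare
$$

**Lemma S.2.** *Let $\kappa=n_1^{-1/(4L+4)}$. With probability tending to one,*

$$
\|\tilde\theta-\bar\theta^{[1]}\|\le\kappa,\qquad\|A\|\le C,\qquad\|I-T_1(P_1)\|\le C\kappa .
$$

*Proof.* Let $b\asymp n_1/\log^2n_1$ be the block size. Assumption 3 gives $d/n_1\le n_1^{-1/(L+1)}$. The projection $\Pi$ is nonexpansive and fixes $\bar\theta^{[1]}$, and each step uses a fresh block. So Lemma S.1(a),(c) give

$$
\mathbb E\|\theta_l-\bar\theta^{[1]}\|\le\nu\,\mathbb E\|\theta_{l-1}-\bar\theta^{[1]}\|+C\sqrt{d/b}.
$$

Hence $\mathbb E\|\tilde\theta-\bar\theta^{[1]}\|\le L\nu^{l_1}+C\sqrt{d/b}=o(\kappa)$.

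Now condition on $\tilde\theta$ and apply (F2) to the centered matrices $\psi^{(1)}(D_i;\tilde\theta)$ in the last block. Lemma S.1(a) gives $v\le Cbd$. It also bounds the $L^l$ norm of each Frobenius norm by $C_ld$. With $l=4L+4$,

$$
\mathbb E\|(\widehat Q_{l_1+1}-P_1)\psi^{(1)}(\tilde\theta)\|\le C\sqrt{d\log d/b}+Cd\,b^{1/l-1}\log d=o(\kappa).
$$

Markov's inequality and Lemma S.1(d) complete the proof. $\blacksquare$

**Lemma S.3.** *Fix $\tilde\theta$ and $A$ with $\|A\|\le C$, and suppose that the moment bounds in Lemma S.1(a) hold at $\tilde\theta$. Fix a tree with a law $\mu_w\in\{P_0,P_1\}$ at each vertex, and let $U$ be its value. Let $\widehat U$ be its value when each $\mu_w$ is replaced by an empirical measure on $n_w\ge cn_0$ observations, independently across vertices. For $N'\ge d$, put*

$$
\omega_w=1\vee\sqrt{N'/n_w},\qquad\Omega=\prod_w\omega_w .
$$

*For every fixed unit vector $u$, with probability at least $1-Cq^{-2}$,*

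$$
\|\widehat U\|\le C\Omega,\qquad|u^\top(\widehat U-U)|\le C\Omega\sqrt{\log q/N'} .
$$

*Proof.* We use induction on the height. Let the root $w$ have $k\ge0$ subtrees, with values $U_i$ and $\widehat U_i$. The bound $\|T_k(\mu_w)\|\le C$ implies $\|U_i\|\le C$. Write

$$
\widehat U-U=T_k(\widehat\mu_w-\mu_w)[\widehat U_1,\dots,\widehat U_k]+\big\{T_k(\mu_w)[\widehat U_1,\dots,\widehat U_k]-T_k(\mu_w)[U_1,\dots,U_k]\big\}. \tag{S.1}
$$

*First term.* Condition on the subtrees and let $u_i$ be the direction of $\widehat U_i$. Put $\xi=A\psi^{(k)}(D;\tilde\theta)[u_1,\dots,u_k]$. All one-dimensional projections of $\xi$ have bounded moments, so $\mathbb E\|\xi\|^l\le C_ld^{l/2}$ for $l\ge2$.

Take $l=4L+2$, so that $n_w^{1-l/2}\le Cq^{-2}$. Apply (F1) to the centered $\xi$ with $x=C\sqrt{n_wd}$, and to the centered $u^\top\xi$ with $x=C\sqrt{n_w\log q}$. With probability at least $1-Cq^{-2}$,

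$$
\|(\widehat\mu_w-\mu_w)\xi\|\le C\omega_w,\qquad|(\widehat\mu_w-\mu_w)u^\top\xi|\le C\omega_w\sqrt{\log q/N'}.
$$

Multiply by $\prod_i\|\widehat U_i\|$ and use the induction hypothesis. This bounds the first term of (S.1) in direction $u$. Since $\|\mu_w\xi\|\le C$, it also gives $\|\widehat U\|\le C\Omega$.

*Second term.* By telescoping, its inner product with $u$ equals $\sum_iy_i^\top(\widehat U_i-U_i)$, where $y_i$ is defined by

$$
y_i^\top x=u^\top T_k(\mu_w)[\widehat U_1,\dots,\widehat U_{i-1},x,U_{i+1},\dots,U_k].
$$

The vector $y_i$ is independent of $\widehat U_i$, and $\|y_i\|\le C\prod_{i'<i}\|\widehat U_{i'}\|$. Condition on $y_i$ and apply the induction hypothesis in its direction. Each summand is at most $C\Omega\sqrt{\log q/N'}$, and a union bound finishes the proof. $\blacksquare$

### S.1.2 Proof of Lemma 1

Condition on a pilot satisfying Lemma S.2.

*Bias.* Fix $r$. Put $\Delta^*=\bar\theta^{[r]}-\tilde\theta$ and $\epsilon=\kappa+\rho1\{r=0\}\le2$. Lemmas S.1 and S.2 give

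$$
\|\Delta^*\|\le C\epsilon,\qquad\|I-T_1(P_r)\|\le C\epsilon,\qquad\|T_k(P_r)\|\le C .
$$

Let $\mathcal F$ be the update map in (1) with $\mu=P_r$. Since $P_r\psi(\bar\theta^{[r]})=0$, Taylor's theorem gives $\|\mathcal F(\Delta^*)-\Delta^*\|\le C\epsilon^{K+1}$. The derivative of $\mathcal F$ is $I-T_1(P_r)$ plus terms of degree at least one in $\Delta$. So $\mathcal F$ is $O(\epsilon)$-Lipschitz on every centered ball of radius $O(\epsilon)$. By induction,

$$
\|\Delta_l(P_r)-\Delta^*\|\le C_l\epsilon^{l+1}\qquad(0\le l\le K).
$$

Our choice of $K$ ensures $\kappa^{K+1}\le n_1^{-1/2}$. Also, Lemma S.1(b) gives $\|T_k(P_0-P_1)\|\le C\rho$, and so $\|c_i\|\le C\rho^i$. Evaluating (2) at $\tau=0$ and $\tau=1$ yields, for $j\le J$,

$$
\|\tilde\theta+c_0-\bar\theta^{[1]}\|\le Cn_1^{-1/2},\qquad\Big\|\sum_{i=1}^jc_i-(\bar\theta^{[0]}-\bar\theta^{[1]})\Big\|\le C(\rho^{j+1}+n_1^{-1/2}).
$$

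*Noise.* Expand each difference $P_0-P_1$. Then $\widehat c_j-c_j$ is a fixed linear combination of errors $\widehat U-U$ of trees with at most $j$ minority vertices.

For $j\ge1$, use Lemma S.3 with $N'=N$. Majority vertices have $\omega_w\le C$, so $\Omega\le C(N/n_0)^{j/2}$. For $j=0$, use $N'=n_1$, so that $\Omega\le C$. A union bound over the $q$ coordinates gives, with probability at least $1-C/q$,

$$
\|(\widehat c_0-c_0)_\beta\|_\infty\le C\sqrt{\log q/n_1},\qquad\|(\widehat c_j-c_j)_\beta\|_\infty\le C\lambda_j. \tag{S.2}
$$

The sequence $\lambda_j$ is nondecreasing, so the lemma follows. $\blacksquare$

### S.1.3 Proof of Theorem 1

If $\|x\|_0\le t$ and $\|z\|_\infty\le\tau/2$, then

$$
\|\operatorname{Thre}(x+e+z,\tau)-x\|\le2\|e\|+\tfrac32\sqrt t\,\tau. \tag{S.3}
$$

Indeed, on the support of $x$ the error in a coordinate is at most $\tau+|e_i|+\tau/2$. Off the support, a coordinate survives only if $|e_i|\ge\tau/2\ge|z_i|$, and then its error is at most $2|e_i|$.

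Put $b_j=\rho^{j+1}$. Combining (S.3) with Lemma 1 gives

$$
\|\widehat\beta^{[1]}-\bar\beta^{[1]}\|\le C\sqrt{s\log q/n_1},\qquad\|\widehat\delta_j-\bar\delta\|\le C_0(b_j+v_j)\quad(0\le j\le J).
$$

For $j\ge1$ we used $n_1^{-1/2}\le v_j$. The case $j=0$ is Lemma S.1(d).

The sequence $b_j$ is nonincreasing and $v_j$ is nondecreasing. Fix any $j\le J$.

- If $\widehat\jmath\le j$, the selection rule gives $\|\widehat\delta_{\widehat\jmath}-\bar\delta\|\le4C_0v_j+C_0(b_j+v_j)$.
- If $\widehat\jmath>j$, the index $\widehat\jmath-1\ge j$ fails against some $i\ge\widehat\jmath$. Then $4C_0v_i<2C_0(b_j+v_i)$, so $v_{\widehat\jmath}\le v_i<b_j$. Hence $\|\widehat\delta_{\widehat\jmath}-\bar\delta\|\le2C_0b_j$.

In both cases the error is at most $5C_0(b_j+v_j)$. $\blacksquare$

### S.1.4 Proof of Theorem 2 and Corollary 1

*A family of laws.* Let $\Phi=Z=(1,V_1,V_2)$, where $V_1$ has dimension $q'=\lfloor q/2\rfloor-1$ and $V_2$ has dimension $p=d-\lfloor q/2\rfloor\ge d/2$. Let $Y=g(0)+\xi/2$ with $\xi\in\{-1,1\}$, and let $G$ denote a standard normal variable.

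For a unit vector $\zeta\in\mathbb R^{q'}$, a vector $a\in\mathbb R^p$ and a function $f:\mathbb R^p\to[-1,1]$, define the law $P(\zeta,a,f)$ as follows.

- In the source, $(V_1,V_2)\sim N(0,I)$.
- In the target, $(V_1,V_2)\sim N((0,a),I)$.
- In both cohorts, $\mathbb E(\xi\mid Z)=\operatorname{sgn}(\zeta^\top V_1)f(V_2)$.

The *null law* has $a=0$ and $f=0$. The density ratio model is always correct, with $\bar\alpha=(-\|a\|^2/2,0,a)$.

The map $x\mapsto\sqrt{2\pi}\,\mathbb E\{Gg(xG)\}$ is smooth and odd, with positive derivative. Near zero it has an inverse $\ell$ satisfying $|\ell(x)|\asymp|x|$. The function $g-g(0)$ is odd, and $V_1$ is independent of $V_2$. Substitution into the estimating equations therefore gives

$$
\bar\gamma=\big(0,\ \ell\{\mathbb E_{\mathcal S}f(V_2)\}\zeta,\ 0\big),\qquad\bar\beta=\big(0,\ \ell\{\mathbb E_{\mathcal T}f(V_2)\}\zeta,\ 0\big). \tag{S.4}
$$

Thus Assumptions 1 and 2 hold whenever $\|a\|+\sup|f|$ is below a small constant. The $\chi^2$ divergences from the null law are at most $\sup f^2$ in the source and $e^{\|a\|^2}-1$ in the target. By Cauchy–Schwarz, the distance from the null law satisfies

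$$
\varrho\le C(\|a\|+\sup|f|). \tag{S.5}
$$

*Reduction to Fano's inequality.* The sparse Varshamov–Gilbert bound provides a set $\mathcal Z_t$ of $t$-sparse unit vectors with pairwise distances at least $1/\sqrt2$ and

$$
\log|\mathcal Z_t|\ge(t/8)\log\{1+q'/(2t)\}\ge ct\log q .
$$

Draw $\zeta$ uniformly from $\mathcal Z_t$. Suppose that its mutual information with the data is at most $C+c't\log q$ for a small enough $c'$. By Fano's inequality, every estimator of $\zeta$ then errs with probability at least $3/4$.

Now suppose that $\bar\beta^{[0]}=(0,x\zeta,0)$ with $x>0$ and $\|\widehat\beta-\bar\beta^{[0]}\|<x/4$. Then $\zeta$ is the unique element of $\mathcal Z_t$ maximizing the inner product with the $V_1$ block of $\widehat\beta$. The error is therefore at least $x/4$ with probability at least $3/4$. Below, $c_0$ is a small constant.

*The majority term.* Let both subgroups follow $P(\zeta,0,\sigma)$, with $\zeta\in\mathcal Z_s$ and constant function $\sigma=c_0\sqrt{s\log q/n_1}$. Then $\varrho=0$ and $\bar\delta=0$. The information is at most $2n_1\sigma^2$, which gives the lower bound $c\sigma$.

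*Order $j=1$.* From now on the majority follows the null law. Let the minority follow $P(\zeta,0,\sigma)$, with $\zeta\in\mathcal Z_t$ and $\sigma=c_0(\rho\wedge v_1)$. The information is at most $n_0\sigma^2$, which again gives $c\sigma$. If $d\le n_0$, then $\rho^j\wedge v_j\le\rho\wedge v_1$ for every $j$, and the theorem is proved.

*Orders $j\ge2$, with $d>n_0$.* Put $k=j-1$. Take a nonzero smooth function $\chi\ge0$ supported in $[-1,1]$, and set

$$
\varphi(x)=c_k(-1)^k\chi^{(k)}(x)e^{x^2/2},
$$

with $c_k>0$ chosen so that $|\varphi|\le1$. Integration by parts shows that $\mathbb E\{\varphi(G)G^l\}=0$ for $l<k$, and that

$$
\mathbb E\varphi(G+x)=\frac{c_kx^k}{\sqrt{2\pi}}\int\chi(y)e^{xy-x^2/2}\,dy\ge cx^k\qquad(0\le x\le1).
$$

For standard normals $G,G'$ with correlation $R$, Mehler's formula then gives $|\mathbb E\varphi(G)\varphi(G')|\le|R|^k$.

Let $\sigma=c_0(\rho\wedge v_j^{1/j})$ and $\eta=n_0\sigma^2/p$. Then

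$$
\eta\le2c_0^2,\qquad p\eta^j\le(2c_0^2)^j\,t\log q. \tag{S.6}
$$

Draw $a\sim N(0,\sigma^2I/p)$ independently of $\zeta$. Let the minority follow $P(\zeta,a,f)$ with $f(x)=\sigma\varphi(a^\top x/\|a\|)$. With probability tending to one, $\sigma/2\le\|a\|\le2\sigma$. On that event, (S.4) and (S.5) show that the pair of laws lies in $\mathcal P(s,t,\rho)$ and that $\bar\beta^{[0]}=(0,x\zeta,0)$ with $x\ge c\sigma^j$. It remains to bound the information $\mathcal I$.

The target sample is independent of $\zeta$. Given this sample and $\zeta$, the minority source sample is a mixture over the posterior of $a$. Let $a,a'$ be conditionally independent posterior draws, and let $R$ be the cosine of the angle between them. Compare this mixture with the null law, and use $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality. The likelihood ratio of one source observation is $1+\xi\operatorname{sgn}(\zeta^\top V_1)f(V_2)$, so

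$$
\mathcal I\le\log\mathbb E(1+\sigma^2|R|^k)^{n_0}\le\log\mathbb E\exp(p\eta|R|^k). \tag{S.7}
$$

By Gaussian conjugacy, the coordinate pairs of $(a,a')$ are i.i.d. bivariate normal with correlation $r_0=\eta/(1+\eta)$. After rescaling to unit variances,

$$
R=\frac{r_0\|a\|+\sqrt{1-r_0^2}\,G}{\|a'\|}.
$$

Outside an event of probability $2e^{-cp}$, we have $\|a\|\le2\sqrt p$ and $\|a'\|\ge\sqrt p/2$, and hence $|R|\le4\eta+2|G|/\sqrt p$. So $\Xi=(|R|-4\eta)_+\in[0,1]$ satisfies $\mathbb P(\Xi>x)\le4e^{-c_1px^2}$ for an absolute constant $c_1>0$. It follows that $\mathbb E\exp(c_1p\,\Xi^2/2)\le5$.

For small $c_0$,

$$
\eta|R|^k\le C\eta^{k+1}+c_1\Xi^2/2 .
$$

For $k\ge2$, this follows from $|R|^k\le2^k\{(4\eta)^k+\Xi^2\}$ and $2^k\eta\le c_1/2$. For $k=1$, it follows from $\eta\Xi\le\eta^2/(2c_1)+c_1\Xi^2/2$. Thus (S.6) and (S.7) give

$$
\mathcal I\le\log5+C(2c_0^2)^j\,t\log q .
$$

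With probability at least $3/4-o(1)$, the law is in the class and the error is at least $c\sigma^j\asymp\rho^j\wedge v_j$. Taking the larger of this bound and the majority term proves Theorem 2.

*Corollary 1.* Let $j^*$ be the least $j\ge1$ with $\rho^j\le v_j$. Under either hypothesis, $j^*$ is bounded in terms of $c$. Monotonicity of the two sequences gives

$$
\max_{j\ge1}(\rho^j\wedge v_j)=\rho^{j^*}\vee v_{j^*-1}.
$$

Theorem 1 at order $j^*-1$ gives the upper bound. Theorem 2 at order $j^*$, and at order $j^*-1$ when $j^*\ge2$, gives the lower bound. $\blacksquare$

### S.1.5 Proof of Theorem 3

We use the classical weighted approximation theorem (see Lubinsky, 2007). If $f$ is continuous and $f(x)e^{-cx^2}\to0$ as $|x|\to\infty$, then $\inf_{\check f}\sup_x|f(x)-\check f(x)|e^{-cx^2}=0$, where $\check f$ ranges over polynomials.

Given $\epsilon\in(0,1)$, approximate $\exp$ and $g$ by polynomials with error at most $\epsilon\exp\{x^2/(72L^4)\}$. At $x=a^\top\Phi$ with $\|a\|\le3L$, each error has $L^8$ norm at most $2\epsilon$ by Assumption 2. Let $\check\psi$ be $\psi$ with these replacements. Hölder's inequality gives

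$$
\sup_{\|\theta\|\le3L}\|P_r\check\psi(\theta)-P_r\psi(\theta)\|\le C\epsilon .
$$

The function $\check\psi$ is a polynomial in $\theta$. It satisfies the moment bounds of Lemma S.1(a), with constants depending on $\epsilon$.

Run (1) with $\check\psi$, $\tilde\theta=0$, $A=A_0$ and $K$ at least the degree of $\check\psi$. The Taylor expansion is now exact, so $\Delta_{l+1}=\Delta_l-A_0P_r\check\psi(\Delta_l)$. As long as $\|\Delta_l\|\le3L$, Lemma S.1(c) gives

$$
\|\Delta_{l+1}-\bar\theta^{[r]}\|\le\nu\|\Delta_l-\bar\theta^{[r]}\|+C\epsilon .
$$

For small $\epsilon$, induction keeps all iterates in that ball and yields $\|\Delta_K(P_r)-\bar\theta^{[r]}\|\le L\nu^K+C\epsilon$. Choose $\epsilon$ and then $K$ so that this is at most $\varepsilon/6$.

Keep all $B$ orders in (2). Then $(c_0)_\beta$ is within $\varepsilon/6$ of $\bar\beta^{[1]}$, and $\sum_{j=1}^B(c_j)_\beta$ is within $\varepsilon/3$ of $\bar\delta$. The proof of (S.2) did not use $\rho$, so it still applies. By (S.3), the estimator $\widehat\beta^{[1]}+\widehat\delta_B$ has error at most

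$$
\varepsilon+C_\varepsilon\big(v_B+\sqrt{s\log q/n_1}\big).
$$

Assumption 3 implies $s\log q/n_1\to0$. If every $v_j$ tends to zero, letting $\varepsilon$ decrease slowly enough gives a uniformly consistent estimator. Conversely, suppose that some $v_j$ stays bounded away from zero along a subsequence. Then Theorem 2 with $\rho=1$ rules out consistency.

The last assertion follows from $n_0^{-1}(N/n_0)^{j-1}\le v_j^2\le n_0^{-c}(N/n_0)^{j-1}$. $\blacksquare$

### S.1.6 Proof of Theorem 4

Use the family of Section S.1.4, with a null majority and $\zeta$ equal to the first coordinate vector. Let

$$
\sigma^2=c_0\epsilon_n,\qquad F=\sigma\,\mathbb E\operatorname{sgn}(G+\sigma)\asymp\sigma^2 .
$$

For unit vectors $u\in\mathbb R^p$, consider the minority laws

$$
P^\circ=P(\zeta,0,-F),\qquad P^u=P(\zeta,\sigma u,f_u),\qquad f_u(x)=\sigma\operatorname{sgn}(u^\top x)-F .
$$

Take $c_0$ small and apply (S.4) and (S.5). The law $P^\circ$ gives a pair in $\mathcal P(1,1,\epsilon_n)$ with $\|\bar\beta^{[0]}\|\asymp\sigma^2$. Under $P^u$ the target mean of $f_u$ is zero. So $P^u$ gives a pair in $\mathcal P(1,0,1)$ with $\bar\beta^{[0]}=0$.

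Let $u,u'$ be independent and uniform on the sphere, and put $R=u^\top u'$. Under $P^\circ$, the product of the two likelihood ratios has expectation $e^{\sigma^2R}$ for one target observation. For one source observation its expectation is

$$
1+\frac{\sigma^2\,\mathbb E\{\operatorname{sgn}(u^\top V_2)\operatorname{sgn}(u'^\top V_2)\}}{1-F^2}\le1+2\sigma^2|R| .
$$

Hence the mixture of the sample laws under $P^u$, compared with the sample law under $P^\circ$, satisfies

$$
1+\chi^2\le\mathbb E\exp(3n_0\sigma^2|R|)\le\mathbb E\exp(5c_0\sqrt p\,|R|).
$$

The variable $\sqrt pR$ is sub-Gaussian with an absolute constant. For small $c_0$ we therefore have $\chi^2\le1/9$, and the total variation distance is at most $1/6$. By Le Cam's two-point argument, every estimator has error at least $c\sigma^2$ with probability at least $5/12$ under $P^\circ$ or under some $P^u$. $\blacksquare$
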